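# Iterated State Souping Simulates Every Order-Invariant Recurrent Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** State souping replaces a recurrent pass over a context with a weighted average of separately cached chunk encodings. A soup cannot see the order of its chunks, but it has been unclear what else is lost. We show that order is the only essential loss, provided the model may soup several times and score chunks with a task-specific function. Every order-invariant task on $K$ chunks that a recurrent model solves with $S$ bits of state is solved by $r$ soups of $K^{1/r}\,\mathrm{poly}(S,\log K)$ bits each. The exponent $1/r$ is optimal for every $r$, even for arbitrary real softmax weights. At polylogarithmic size, $\Theta(\log K/\log\log K)$ rounds are therefore necessary and sufficient. Task-specific scoring is also necessary: with dot-product scores, a task that needs only $O(\log K)$ bits sequentially can need $\Omega(K)$ bits, however many rounds are allowed. The simulation rests on a structural fact about finite commutative monoids: in the presence of a small sample of the input, most remaining elements behave like integer vectors. It also converts deterministic insertion-only streaming algorithms for symmetric functions into adaptive linear sketches.

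## 1 Introduction

A recurrent model reads documents one after another and can interpret each in light of the earlier ones. *State souping* trades this ability for caching. Each chunk is encoded alone, and the encodings are averaged when a query arrives. Tong et al. (2026) make the weights of this average depend on the query and obtain large gains on long contexts. They prove that souping solves induction tasks, note that it cannot build cross-chunk representations, and leave memory and depth separations from sequential models open.

Behind these observations is a general question: *which sequential computations can be souped, and at what cost in memory?*

One obstruction is evident. A soup ignores the order of its chunks, so the task must do so too. Even on such a task, a sequential model can use its state to decide what to retain. It can saturate a counter, keep a maximum, or drop a document that earlier ones have made redundant. These updates are irreversible, unlike addition. The known general ways to express them through sums store either the whole context or a histogram over all possible chunks.

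We answer the question for *iterated state souping*, in which each soup determines the weights of the next. Our contributions are:

- a simulation of every order-invariant $S$-bit recurrent model by $r$ randomized soups of size $K^{1/r}\mathrm{poly}(S,\log K)$, and by a deterministic sequence of soups of total size $\mathrm{poly}(S,\log K)$ (Theorem 5);
- a matching lower bound of $\Omega(K^{1/r}/r^2)$, which at $r=1$ is an exponential memory separation between weighted souping and selective state space models (SSMs) (Theorem 6);
- a proof that no number of rounds closes this gap for dot-product scores (Theorem 7).

These are expressivity results. They bound memory and rounds, and make no claim about parameter counts or learnability.

## 2 Related work

State souping was introduced by Pióro et al. (2024) and developed by Jafari et al. (2025), Liu et al. (2025) and Tong et al. (2026). The last two works observe that the state of one linear recurrent layer is a weighted sum of chunk states. We treat arbitrary nonlinear recurrences. Eitan et al. (2026) prove a hierarchy in retrieval hops for function composition, and Weller et al. (2025) prove limits of dot-product retrieval. Our lower bounds concern tasks that a small recurrent model solves in every order.

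Sum pooling is universal for set functions (Zaheer et al., 2017), but can need width linear in the set size (Wagstaff et al., 2019). Cohen-Karlik et al. (2020) advocate order-invariant recurrent networks as a more compact alternative, and Ong and Veličković (2022) advocate learned commutative monoids. Bhattacharyya (2026) compiles any invariant network into stacked sums by extracting the entire input, with overhead nearly linear in $K$. We show that polylogarithmically many sums suffice whenever a polylogarithmic recurrent state does.

The closest results come from streaming algorithms. Feldman et al. (2008) show that deterministic streaming algorithms for symmetric functions can be made mergeable. Their merge is an arbitrary nonlinear operation, and our Proposition 2 is a form of their observation. Reductions to *linear* sketches are known for algorithms that tolerate deletions or modular updates (Li et al., 2014; Hosseini et al., 2019; Kallaugher and Price, 2020; Jiang et al., 2026). Those reductions use the ability to undo an update, which a recurrent model lacks. To our knowledge, no reduction of comparable generality was known without it.

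Our proofs borrow several ideas. The simulation follows the sample-and-prune pattern of Clarkson (1995) and Lattanzi et al. (2011), and samples by isolation (Valiant and Vazirani, 1986). Subset-sum collisions and the Steinitz lemma play related roles in integer programming (Eisenbrand and Shmonin, 2006; Eisenbrand and Weismantel, 2018). The deterministic version resembles the container algorithm of Kleitman and Winston (1982). The lower bounds use the covering kernel of Langerman and Morin (2005), round elimination (Miltersen et al., 1998), and the paired samples of Steinke and Zakynthinou (2020).

## 3 Iterated State Souping

Weighted souping caches a key and a state for each chunk. It scores the keys against a query vector and averages the states under the softmax of the scores.

We extend this procedure in two ways. First, the model may read the soup, form a new query, and soup the same cache again, for example across thinking tokens. Second, the score may be a task-specific function of the key and the query, as in a reranker. We also allow several heads, each with its own weights, and a null chunk that serves as an attention sink.

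Chunks are still encoded once and in isolation. They affect one another only through the soups.

## 4 Theory: simulation and separation

We first reduce an order-invariant model to addition in a finite commutative monoid. We then show how to replace that addition by ordinary counting. Finally, we show that both extensions in Section 3 are needed.

### 4.1 Task

Let $\mathcal C$ be a finite set of possible chunks, and let $K\ge2$. A *task* is a function $F:\mathcal C^K\to\mathcal Y$. A user query that follows the context is covered by taking $F(c_1,\dots,c_K)$ to be the whole map from queries to answers. The task is *order-invariant* if permuting its arguments never changes its value.

### 4.2 Model

A *sequential model with $S$ bits* has a fixed initial state, updates $h_t=\delta_t(h_{t-1},c_t)\in\{0,1\}^S$, and outputs a function of $h_K$. The maps are arbitrary, so this includes finite-precision SSMs and RNNs of any depth. The states may depend on the order of the chunks even when the output does not.

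A *head* consists of weights $w:\mathcal C\to[0,\infty)$, values $v:\mathcal C\to[-1,1]$, a sink weight $w_0\ge0$, and a precision $p\geq 1$. Its soup is

$$
\frac{\sum_i w(c_i)\,v(c_i)}{w_0+\sum_i w(c_i)},\tag{1}
$$

with $0/0=0$. Its *reading* is the $p$-bit index of the interval containing (1), when $[-1,1]$ is cut into $2^p$ equal intervals. A head may also restrict both sums to the $N_{top}$ chunks that rank highest in a chosen ordering of $\mathcal C$. A vector-valued soup is a list of heads with shared weights. Mean, softmax and sparse souping are all special cases.

An *$r$-round souping model of size $B$* reads, in each round, a list of heads with total precision at most $B$. A controller chooses the heads, and finally the output, as arbitrary functions of the earlier readings and a random seed.

The model is *cached* if the weight and value of each chunk depend only on a fixed cache entry for that chunk and a query string issued by the controller. Our constructions are cached. The lower bound of Theorem 6 does not assume this.

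**Remark 1.** *A head with precision $O(\log K)$ counts the chunks that satisfy any given predicate.*

Take $w_0=1$ and $v\equiv1$, and let $w$ be the indicator of the predicate. A count of $j$ produces the soup $j/(j+1)$. These values are at least $(K+1)^{-2}$ apart. Our constructions use only heads of this kind.

### 4.3 From recurrent states to integer sums

Throughout, set

$$
m=S+\lceil\log_2(K+2)\rceil,\qquad \lambda=\lceil\log_2K\rceil+2,\qquad d=2m\lambda,\qquad \bar d=4md(d+1).
$$

**Proposition 2.** *Suppose a sequential model with $S$ bits computes an order-invariant task $F$. Then there are a commutative monoid $(M,+)$ with $|M|\le2^m$ and a map $k:\mathcal C\to M$ such that $k(c_1)+\dots+k(c_K)$ determines $F(c_1,\dots,c_K)$.*

*Proof.* Call two multisets of the same size $t\le K$ equivalent if every completion by $K-t$ chunks gives them the same value of $F$. Put all multisets of size greater than $K$ in one further class. Multiset union respects this equivalence, so the classes form a commutative monoid.

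Two multisets of size $t$ are equivalent if some orderings of them lead to the same state $h_t$. Hence $|M|\le(K+1)2^S+1\le 2^m$. Let $k(c)$ be the class of $\{c\}$. ∎

We cache $k(c)$ as an $m$-bit *key*. It remains to add the keys. This is not immediate, since $M$ may have no nontrivial homomorphism to any group.

Write $\Sigma A$ for the sum in $M$ of a set or multiset $A$. Say that $x$ *divides* $y$ if $y=x+z$ for some $z\in M$. Say that a set $P\subseteq M$ *absorbs* $x$ if

$$
x+\Sigma U=\Sigma U'\quad\text{for some }U,U'\subseteq P.\tag{2}
$$

For each absorbed $x$, fix one such pair and define its *coordinates*

$$\phi_P(x)=\mathbf 1_{U'}-\mathbf 1_U\in\{-1,0,1\}^P.$$

For example, in $\mathbb F_2^m$ a set absorbs its span. Under the maximum operation, it absorbs everything up to its largest element.

Three facts follow from the definition. A set absorbs its own elements. Enlarging the set preserves absorption. An element absorbed by $P$ divides $\Sigma P$.

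We cannot cancel $\Sigma U$ in (2), so coordinates do not determine sums. They do once enough copies of $P$ are present.

**Proposition 3.** *Let $|P|\le d$, and suppose $(d+1)\Sigma P$ divides $y$. Let $A,A'$ be finite multisets of elements absorbed by $P$. Then*

$$
\sum_{x\in A}\phi_P(x)=\sum_{x'\in A'}\phi_P(x')\quad\Longrightarrow\quad y+\Sigma A=y+\Sigma A'.
$$

*Proof.* For a nonnegative integer vector $n$ indexed by $P$, write $\langle n\rangle=\sum_{a\in P}n_a\,a$. If every entry of $n$ is at least one, then (2) gives

$$
\langle n\rangle+x=\langle n+\phi_P(x)\rangle.\tag{3}
$$

We use the Steinitz lemma (Grinberg and Sevast'yanov, 1980). It states that in a normed space of dimension at most $d$, vectors of norm at most one that sum to zero can be ordered so that every partial sum has norm at most $d$.

Apply it in the $\ell_\infty$ norm to the vectors $\phi_P(x)$ for $x\in A$ and $-\phi_P(x')$ for $x'\in A'$. Let $n_j$ be $(d+1)\mathbf 1$ plus the $j$th partial sum. Every entry of every $n_j$ is at least one. Define

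$$
I_j=\langle n_j\rangle+\Sigma\{x\in A\text{ not among the first }j\text{ steps}\}+\Sigma\{x'\in A'\text{ among the first }j\text{ steps}\}.
$$

If step $j$ uses $x\in A$, then (3) gives $\langle n_{j-1}\rangle+x=\langle n_j\rangle$. If it uses $x'\in A'$, then (3) gives $\langle n_j\rangle+x'=\langle n_{j-1}\rangle$. In both cases $I_j=I_{j-1}$.

Comparing the first and last values gives $(d+1)\Sigma P+\Sigma A=(d+1)\Sigma P+\Sigma A'$. Adding the remaining summand of $y$ proves the claim. ∎

The number of copies required does not depend on the size of $A$. However, the context may contain each key only once. The next proposition finds the copies inside the *sum* of a set of distinct keys.

**Proposition 4.** *Every set $W\subseteq M$ with $|W|\le K$ has subsets $P$ and $E$, with $|P|\le d$ and $|E|\le\bar d$, such that $P$ absorbs every element of $W\setminus E$ and $(d+1)\Sigma P$ divides $\Sigma W$.*

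The proof is in Appendix A.1. We call $P$ the *anchors* of $W$ and $E$ its *exceptions*.

### 4.4 Iterated souping is universal

**Theorem 5.** *Suppose a sequential model with $S$ bits computes an order-invariant task $F$ on $K$ chunks. Then $F$ is computed by each of the following cached souping models, which use $m$-bit keys and weights in $\{0,1\}$.*

*(a) For every $r\ge1$, a randomized $r$-round model of size*

$$
B=O\big(K^{1/r}\,m^4\log^5K\big).
$$

*Its query strings have $O(B)$ bits, and on every context it is correct with probability at least $1-1/K$.*

*(b) A deterministic model with $O(m^{10}\log^4K)$ rounds, each consisting of one head of precision $O(\log K)$.*

The constructions are in Appendices A.2 and A.3. In (a), each round samples keys and computes their anchors. The anchors absorb all but a $K^{-1/r}$ fraction of the remaining distinct keys. The next round adds up the coordinates of the absorbed chunks and samples from the rest.

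Conversely, every task that a souping model computes is order-invariant, because (1) is. So among tasks with a polylogarithmic sequential state, those with polylogarithmic total soup size are exactly the order-invariant ones.

All measurements in Theorem 5 are counts, which has two further consequences. First, any aggregator given by a finite commutative monoid can be replaced by $r$ rounds of sum pooling within the bound in (a). Second, counts are linear in the chunk multiplicities. Hence $F$ can be computed with $O(B)$ bits of memory in $r$ passes over any stream of insertions *and deletions* whose net content is a context of $K$ chunks. The original model need not support deletions at all.

### 4.5 The number of rounds is optimal

**Theorem 6.** *There is a constant $c>0$ with the following property. For all integers $r\ge1$ and $n\ge2$, with $K=n^r$, there is an order-invariant task $F:\mathcal C^K\to\{0,1\}$ with $|\mathcal C|=K^{O(1)}$ such that:*

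*(a) a sequential model with $O(r^2\log K)$ bits computes $F$;*

*(b) every $r$-round souping model with error at most $1/3$ on every context has size $B\ge cK^{1/r}/r^2$.*

The proof is in Appendices B.1 and B.2. The task asks whether $r$ topics from a fixed catalogue cover all the relevant documents. The sequential model can be a diagonal selective SSM with $O(r^2)$ layers and unrestricted tokenwise maps.

At $r=1$, weighted souping needs $\Omega(K)$ bits where a sequential SSM needs $O(\log K)$. Neither chunk order nor badly placed chunk boundaries play any part in this gap.

For fixed $r$ and polylogarithmic $S$, Theorems 5 and 6 agree up to polylogarithmic factors. They also determine the number of rounds needed for polylogarithmic size. Taking $r=\lceil\log K/\log\log K\rceil$ in Theorem 5 achieves that size. Taking $n=r^{a+3}$ in Theorem 6 shows that size $\log^aK$ can require $\Omega_a(\log K/\log\log K)$ rounds, for every fixed integer $a\ge 1$.

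### 4.6 Dot-product scores are not universal

The scores in Theorem 5 consult the addition table of $M$. We now show that some such knowledge of the task is needed.

A *fixed-rule model* is a cached model in which one rule, chosen before the task, turns cache entries and a query string into readings. Softmax over dot products or cosine similarities, with or without top-$N_{top}$ masking, is such a rule. The cache entries and the controller may depend arbitrarily on the task. We allow up to $K^2$ bits per entry. The *traffic* of the model is the total length of its queries and readings over all rounds.

**Theorem 7.** *For every rule and all sufficiently large $K$, there is an order-invariant task that a sequential model computes with $O(\log K)$ bits, but for which every model with that rule and error at most $1/3$ has traffic $\Omega(K)$.*

The proof is in Appendix B.3. With task-specific scores, Theorem 5(a) solves the same task with polylogarithmic traffic.

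## 5 Discussion

A single weighted soup can be exponentially less compact than a sequential state, even when order is irrelevant. Richer scores alone do not repair this (Theorem 6), and more rounds alone do not either (Theorem 7). The two together repair it for every order-invariant task (Theorem 5). A short query summarizing a sample of the context can supply the cross-chunk information that independent encoding omits.

The simulation has limits. It uses exact invariance on all contexts, so it does not cover approximate or promise tasks. Its scores solve a subset-sum problem in $M$ and need not be efficient to compute. We have not optimized the polynomial dependence on $S$, and do not know whether it can be made nearly linear. Finally, our rounds count accesses to the cache. The conjecture of Tong et al. about the number of layers is a separate question.

## A Constructions

### A.1 Anchors

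We begin with a pigeonhole bound.

$(\ast)$ *In any set $V\subseteq M$, at most $m$ elements $x$ fail to be absorbed by $V\setminus\{x\}$.*

Suppose $m+1$ elements fail. They have $2^{m+1}>|M|$ subsets, so two distinct subsets $U,U'$ have equal sums. After possibly exchanging the two, pick $x\in U\setminus U'$. Then $x+\Sigma(U\setminus\{x\})=\Sigma U'$, which is a contradiction.

*Proof of Proposition 4.* **Exceptions.** Assign each element of $W$ independently and uniformly to one of $G=2d(d+1)$ classes. For a class $V$, the event $x\in V$ is independent of $V\setminus\{x\}$. Therefore

$$
\Pr[V\text{ does not absorb }x]\le G\,\Pr[x\in V\text{ and }V\setminus\{x\}\text{ does not absorb }x].
$$

By $(\ast)$, the right side sums over $x\in W$ to at most $Gm$. So some assignment has at most $mG^2$ pairs $(x,V)$ in which $V$ does not absorb $x$. Fix it.

Let $E$ consist of the elements that more than $G/2$ classes fail to absorb. Then $|E|\le2mG=\bar d$.

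**Copies.** Each element of $W\setminus E$ divides the sums of at least $d(d+1)$ classes. Given any $P\subseteq W\setminus E$ with $|P|\le d$, we can greedily give each of its elements $d+1$ such classes, using no class twice. The classes partition $W$, so $(d+1)\Sigma P$ divides $\Sigma W$.

**Absorption.** Start with $P$ empty, and let $R$ be the set of elements of $W\setminus E$ that $P$ does not absorb. If $|R|\le2m$, add $R$ to $P$ and stop.

Otherwise, take a uniform $2m$-subset $V$ of $R$ and a uniform $x\in R\setminus V$. Conditioned on $V\cup\{x\}$, the element $x$ is uniform in that set. By $(\ast)$, $V$ fails to absorb $x$ with probability at most $m/(2m+1)<1/2$. Hence some $V$ absorbs at least half of $R$. Add it to $P$ and repeat.

This ends within $\lambda$ steps, so $|P|\le2m\lambda=d$. ∎

Fix one choice of anchors and exceptions for each $W$. Both simulations use the following consequence.

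**Accounting step.** Let $W$ be a known set of keys that occur in the context, with known multiplicities and with anchors $P$. Let $A$ be the multiset of context keys that satisfy a known predicate, lie outside $W$, and are absorbed by $P$. Then $2d$ parallel counts determine the sum of $A$ together with all occurrences of keys in $W$.

Indeed, two counts per coordinate give $\sum_{x\in A}\phi_P(x)$. The controller picks any multiset $A'$ of absorbed elements with this coordinate sum. One exists, since $A$ qualifies. By Propositions 3 and 4,

$$\Sigma W+\Sigma A=\Sigma W+\Sigma A'.$$

The controller evaluates the right side and adds the remaining copies of the keys in $W$.

### A.2 The randomized simulation

*Proof of Theorem 5(a).* We may assume $r\le\lceil\log_2K\rceil$, since this many rounds already give $K^{1/r}\le2$.

**Sampling.** Let $D$ be the set of distinct context keys that satisfy a known predicate. A *trial* draws a pairwise independent hash $h:\{0,1\}^m\to\{0,1\}^\lambda$ from an $O(m)$-bit seed. For each $\ell\in[\lambda]$, it considers the chunks whose key lies in $D$ and has a hash beginning with $\ell$ zeros. It counts these chunks, and for each of the $m$ key bits it counts those in which that bit is one.

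Exactly one distinct key passes this filter if and only if the total is positive and every bit count is zero or the total. In that case the trial reveals the key and its multiplicity.

If $D$ is nonempty, take $\ell$ with $2|D|\le2^\ell<4|D|$. A given $x\in D$ passes alone with probability at least

$$2^{-\ell}(1-|D|2^{-\ell})\ge \frac1{8|D|}.$$

These events are disjoint for different $x$. So a trial reveals a member of any fixed $R\subseteq D$ with probability at least $|R|/(8|D|)$.

**The rounds.** Let $D_1$ be the set of all distinct context keys, and put

$$
\tau=\big\lceil 8K^{1/r}(d+\bar d+3)\ln(K+1)\big\rceil.
$$

Round $t$ runs $\tau$ independent trials on $D_t$. Let $W_t$ be the set of keys revealed, with anchors $P_t$ and exceptions $E_t$. For $t<r$, set

$$
D_{t+1}=\{x\in D_t\setminus W_t:\ P_t\text{ does not absorb }x\}.
$$

A chunk's membership in $D_{t+1}$ is determined by its key and the sets $W_s,P_s$ for $s\le t$. Alongside its own trials, round $t+1$ performs the accounting step for $W_t$ within $D_t$. This gives the sum of all context keys in $D_t\setminus D_{t+1}$, with multiplicity.

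If $W_r=D_r$, the controller now knows the sum of all the keys, and hence $F$.

**Success probability.** Condition on the past, and suppose $D_t$ is nonempty. For $P,E\subseteq D_t$ with $|P|\le d$ and $|E|\le\bar d$, let $R(P,E)$ be the set of elements of $D_t\setminus E$ that $P$ does not absorb. There are at most $(K+1)^{d+\bar d}$ such pairs.

If $|R(P,E)|\ge K^{-1/r}|D_t|$, all trials miss this set with probability at most $(K+1)^{-(d+\bar d+3)}$. So, except with probability $(K+1)^{-3}$, the set $W_t$ meets every such $R(P,E)$.

By Proposition 4, $W_t$ misses $R(P_t,E_t)$, and this set contains $D_{t+1}$. Hence $|D_{t+1}|\le K^{-1/r}|D_t|$.

After $r-1$ successful rounds, $|D_r|\le K^{1/r}$. The last round misses each element of $D_r$ with probability at most $(K+1)^{-(d+\bar d+3)}$. The total failure probability is therefore at most $r(K+1)^{-3}\le1/K$.

**Size.** A round makes at most $\tau\lambda(m+1)+2d$ counts of $O(\log K)$ bits each. Since $\tau=O(K^{1/r}m^3\log^3K)$, this gives the stated $B$. A query lists the current seeds and the earlier sets $W_s$, which takes $O(r\tau m)=O(B)$ bits. ∎

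### A.3 The deterministic simulation

*Proof of Theorem 5(b).* Given $J\subseteq M$, one count tests whether some context key lies in $J$. If so, $m$ further counts find such a key bit by bit, together with its multiplicity.

Put $\tau=4(m+1)(d+\bar d)+8$ and $\eta=1/(4\tau)$. If $\tau>K$, extract all the keys in this way, using $O(\tau m)$ counts. Assume from now on that $\tau\le K$.

We maintain a set $R\subseteq M$ such that the sum of all context keys outside $R$ is known. Initially $R=M$. Each phase removes at least an $\eta$ fraction of $R$.

**A random tuple covers much of $R$.** For $y\in R^\tau$, let $W$ be its set of entries and $P$ the anchors of $W$. Let $f(y)$ be the fraction of $R$ that lies in $W$ or is absorbed by $P$.

Take $y$ uniform. There are at most $2^{(m+1)(d+\bar d)}$ possible pairs $(P,E)$. If more than a quarter of $R$ is neither in $E$ nor absorbed by $P$, then $y$ misses that part with probability at most $e^{-\tau/4}$. The tuple always misses this part for its own anchors and exceptions. So $f(y)\ge3/4$ with probability at least $1-e^{-2}$, and $\mathbb E f\ge1/2$.

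**Choosing the tuple from the context.** Fix $y_1,y_2,\dots$ in turn, letting the conditional mean of $f$ drop by at most $\eta$ per step. Suppose the current mean is $\mu\ge1/4$. Let $J\subseteq R$ consist of the choices for the next entry that leave the mean at least $\mu-\eta$. Since $f\le1$,

$$\mu\le |J|/|R|+\mu-\eta,$$

so $|J|\ge\eta|R|$.

If no context key lies in $J$, remove $J$ from $R$ and end the phase. Otherwise, extract one and use it as the next entry.

If all $\tau$ steps succeed, then $f(y)\ge1/4$, and $W$ consists of context keys with known multiplicities. Perform the accounting step for $W$ within $R$, one count at a time. Then remove from $R$ the set $W$ and everything that $P$ absorbs.

Each phase uses $O(\tau m)$ counts, and $R$ is empty after $O(\tau m)$ phases. The total is $O(\tau^2m^2)=O(m^{10}\log^4K)$. ∎

## B Lower bounds

### B.1 Topic cover

Set $N=|\mathcal C|=2K^{25}$ and $Q=NK^8$. Some chunks are *marked*. A *catalogue* is an indexed family of subsets of $\mathcal C$, called topics. It is *sparse* if any two of its entries share at most two chunks. The *$r$-cover task* has value one when the marked chunks of the context lie in the union of at most $r$ topics.

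**Random catalogues are sparse.** Suppose there are at most $KQ$ topics, each formed independently from at most $2K$ independent uniform chunks. A given pair shares three chunks with probability at most $(2K)^3(2K/N)^3$. So the catalogue fails to be sparse with probability at most

$$(KQ)^2\cdot\frac{64K^6}{N^3}=\frac{32}K.$$

**A sequential model for sparse catalogues.** Keep a list $V$, initially empty. Append a marked chunk $c\notin V$ unless some topic contains both $c$ and $2r+1$ members of $V$. Stop appending when $|V|=r(2r+1)+1$. At the end, report whether at most $r$ topics cover $V$.

No topic ever contains more than $2r+1$ members of $V$. So if the list fills, neither it nor the context can be covered.

Suppose the list does not fill. A cover of $V$ by at most $r$ topics must use each topic containing $2r+1$ members of $V$, since $r$ other topics cover at most $2r$ of those members. It therefore covers every discarded marked chunk too. The model is correct and uses $O(r^2\log K)$ bits.

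**As a selective SSM.** Consider layers $h_t=a_t\odot h_{t-1}+b_t$, where $a_t,b_t$ are functions of $c_t$ and the lower layers' states at times $t-1$ and $t$. Each slot of the list takes two layers. Let $e_t$ indicate that all earlier slots were full at time $t-1$ and that $c_t$ passes the append test against them. With zero initial states, the layers are

$$
f_t=(1-e_t)f_{t-1}+e_t,\qquad h_t=h_{t-1}+(f_t-f_{t-1})\,\mathrm{code}(c_t).
$$

They store the first chunk with $e_t=1$, as required.

### B.2 Rounds

*Proof of Theorem 6.* Let $C_0$ be a large absolute constant. If $n<C_0r^2$, the OR task proves the theorem with $c\le1/C_0$, since it needs $B\ge1$. So assume $n\ge C_0r^2$. It suffices to consider $B\le K$. Mark half of $\mathcal C$. We construct a sparse catalogue whose $r$-cover task is hard.

**Step 1: there are few possible rounds.** Fix a head's precision $p\le K$, its ordering of $\mathcal C$, and $N_{top}$. Its readings on all contexts are determined by the signs of the denominators in (1) and of the expressions

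$$
\sum_i w(c_i)v(c_i)-\theta\Big(w_0+\sum_i w(c_i)\Big),
$$

where $\theta$ ranges over the interior interval endpoints and the sums run over the retained chunks.

These are at most $2^pN^K$ linear forms in the $2N+1$ variables $w_0$, $w(c)$ and $w(c)v(c)$. A family of $L$ linear forms in $D$ variables has at most $(2L+1)^D$ sign patterns. There are at most $K^2N!$ choices of the parameters we fixed, and at most $K$ heads.

Hence the set $\mathcal G_B$ of maps $\mathcal C^K\to\{0,1\}^B$ realized by one round, padded with zeros if necessary, satisfies

$$
\log|\mathcal G_B|=O(NK^2\log N).\tag{4}
$$

**Step 2: nested contexts.** A *level-$j$ block* is a string of $n^{r-j}$ chunks. For $j\in[r]$, a *level-$j$ template* $z$ has $n$ slots. One slot is a hole, and each other slot has two candidate level-$j$ blocks. The topic $T(z)$ is the set of chunks in all its candidates.

For $b\in\{0,1\}^n$ and a level-$j$ block $X$, let $z[b;X]$ be the level-$(j-1)$ block with $X$ in the hole and candidate $b_i$ in each other slot $i$.

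For each level, draw a list of $Q$ independent uniform templates. Their topics form the catalogue. Given the lists, define a distribution $\mathcal D$ as follows. Independently draw a uniform entry $z_j$ from each list, uniform strings $b^1,\dots,b^r$, and a uniform chunk $X_r$, the *needle*. Set

$$X_{j-1}=z_j[b^j;X_j],\qquad j=r,\dots,1.$$

The context is $X_0$. If we also average over the lists, then $X_j$ is a uniform block and $z_j$ is an independent uniform template.

**Step 3: a short output hides the hole.** Let $\Gamma$ be a randomized map from level-$(j-1)$ blocks to $\{0,1\}^B$. Let $\kappa_\Gamma(z,X)$ be the total variation distance between the laws of $\Gamma(z[b;X])$ and $\Gamma(z[b;U])$, where $b$ and the block $U$ are uniform. We claim that for independent uniform $z$ and $X$,

$$
\mathbb E\,\kappa_\Gamma(z,X)\le\sqrt{2B/n}.\tag{5}
$$

Fix two candidates for all $n$ slots, and let $O$ be the output of $\Gamma$ on the block selected by a uniform $b$. The bits of $b$ are independent, so

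$$\sum_iI(b_i;O)\le I(b;O)\le B\ln2.$$

Let $\Delta_i$ be the total variation distance between the laws of $O$ given $b_i=0$ and given $b_i=1$. Pinsker's inequality gives $\Delta_i^2\le2I(b_i;O)$. Hence the average of the $\Delta_i$ is at most $\sqrt{2B/n}$.

Now take the candidates and $i$ uniform. Regard slot $i$ as the hole and its two candidates as $X$ and $U$. Convexity of total variation gives (5).

**Step 4: fixing the catalogue.** Consider randomized maps of the following form. Fix $j\le r$, maps $g_1,\dots,g_j\in\mathcal G_B$, strings $t_1,\dots,t_{j-1}\in\{0,1\}^B$, and arbitrary templates $z_1,\dots,z_{j-1}$. On input a level-$(j-1)$ block $X$, form

$$
Y=z_1[b^1;\cdots z_{j-1}[b^{j-1};X]\cdots],
$$

where $b^1,\dots,b^{j-1}$ are uniform conditioned on $g_i(Y)=t_i$ for all $i<j$. Output $g_j(Y)$. If the condition is impossible, output zeros.

Let $\mathcal H$ contain all these maps, for all $j$ and all $B\le K$. This class does not depend on the lists, and (4) gives $\log|\mathcal H|=O(NK^4)$.

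For $\Gamma\in\mathcal H$, view $\mathbb E_{\mathcal D}\,\kappa_\Gamma(z_j,X_j)$ as a function of the $rQ$ list entries. Its mean obeys (5), and changing one entry changes it by at most $1/Q$. By McDiarmid's inequality, it exceeds its mean by $1/K$ with probability at most

$$\exp\big(-2Q/(rK^2)\big)\le\exp(-2NK^5).$$

So with probability at least $0.9$ over the lists, every $\Gamma\in\mathcal H$ with $B$ output bits satisfies

$$
\mathbb E_{\mathcal D}\,\kappa_\Gamma(z_j,X_j)\le\varepsilon:=\sqrt{2B/n}+1/K.\tag{6}
$$

Call a draw from $\mathcal D$ *regular* if the needle lies in none of the topics $T(z_j)$, and each of these topics contains at least $2r+1$ distinct marked chunks of the context. Each level contributes at least $n-1$ chunks. By Chebyshev's inequality and a union bound, the probability of an irregular draw, averaged over the lists, is at most

$$
\frac{2rK+K^2}{N}+\frac{4r}{n-1}\le\frac1{200}.
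$$

By Markov's inequality and Appendix B.1, we can fix lists for which (6) holds, the catalogue is sparse, and a draw is irregular with probability at most $1/20$.

On a regular draw, sparsity forces every cover to consist of $T(z_1),\dots,T(z_r)$. These topics cover everything except the needle. So $F=1$ exactly when the needle is unmarked.

**Step 5: each round exposes one level.** Take a model with error at most $1/3$, and fix its seed so that its error under $\mathcal D$ is at most $1/3$. Let $\mu_j(z_{\le j},X_j)$ be the law of the first $j$ rounds of readings, over the random strings $b^1,\dots,b^j$. We construct laws $\pi_j(z_{\le j})$, which do not depend on $X_j$, such that

$$
\mathbb E_{\mathcal D}\ \mathrm{TV}\big(\mu_j(z_{\le j},X_j),\,\pi_j(z_{\le j})\big)\le j\varepsilon.\tag{7}
$$

The case $j=0$ is trivial. For the inductive step, a transcript $t$ of $j-1$ rounds determines the maps $g_1,\dots,g_j$ that the model uses. Together with $z_{<j}$, it therefore determines a map $\Gamma_t\in\mathcal H$.

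We can sample $\mu_j$ by drawing $b^j$, then drawing $t\sim\mu_{j-1}(z_{<j},z_j[b^j;X_j])$, and then appending $\Gamma_t(z_j[b^j;X_j])$. We make two changes to this procedure.

First, draw $t$ from $\pi_{j-1}(z_{<j})$ instead. By induction, the expected change in total variation is at most $(j-1)\varepsilon$. The pair $(z_{<j},t)$ is now independent of $(z_j,b^j,X_j)$.

Second, replace $X_j$ by a fresh uniform block. By this independence and (6), the expected change is at most $\varepsilon$.

The resulting law depends only on $z_{\le j}$. Taking it as $\pi_j$ proves (7).

The needle is independent of $z_1,\dots,z_r$. So (7) at $j=r$ shows that the model predicts whether it is marked with probability at most $1/2+r\varepsilon$. By Step 4, the model does so with probability at least $2/3-1/20$. Since $r/K\le1/60$, we obtain $r\sqrt{2B/n}\ge1/10$, that is,

$$
B\ge\frac{n}{200\,r^2}.
$$

This proves (b), and Appendix B.1 gives (a). ∎

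### B.3 Fixed scoring rules

*Proof of Theorem 7.* We use the lower bound for unique disjointness (Razborov, 1992), in the form given by amplification and the minimax principle. There are an absolute constant $c_1>0$ and a distribution $\nu$ on pairs $A,Z\subseteq[K]$ with $|A\cap Z|\le1$ such that any public-coin protocol deciding whether $A\cap Z=\emptyset$, with error at most $0.4$ under $\nu$, communicates at least $c_1K$ bits.

Mark every chunk. A template is now an array $z=(y_{i,0},y_{i,1})_{i\in[K]}$ of chunks, and its topic is the set of its entries. Given $z$, draw $(A,Z)\sim\nu$ and independent uniform chunks $\xi_i$. Form the context

$$
c_i=\begin{cases}y_{i,0},&i\notin A,\\ y_{i,1},&i\in A\setminus Z,\\ \xi_i,&i\in A\cap Z.\end{cases}
$$

Fix a table $e$ assigning a cache entry to each chunk, and a small constant $c_2>0$. Let $\mathrm{err}_e(z)$ be the least error in predicting whether $A\cap Z=\emptyset$, over deterministic controllers with traffic at most $c_2K$. The controller may depend on $z$.

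**Uniform templates are hard.** Alice holds $A$ and Bob holds $Z$. They share independent uniform chunks $\alpha_i,\beta_i,\gamma_i$.

- Alice sets $c_i=\beta_i$ for $i\in A$, and $c_i=\alpha_i$ otherwise.
- Bob sets $y_{i,0}=\alpha_i$. He sets $y_{i,1}=\gamma_i$ for $i\in Z$, and $y_{i,1}=\beta_i$ otherwise.

Bob's template is uniform and independent of $(A,Z)$, and Alice's context has the distribution above. Bob runs the best controller for his template. Alice answers its queries using $e$ and the rule. They communicate $O(c_2K)$ bits. So for small enough $c_2$, every table satisfies $\mathbb E_z\,\mathrm{err}_e(z)>0.4$.

**A random catalogue is hard for every table.** Draw $Q$ independent uniform templates as the catalogue. There are $2^{O(NK^2)}$ tables, and $Q=NK^8$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the catalogue average of $\mathrm{err}_e$ is at least $0.39$ for every $e$.

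With probability $1-o(1)$, the catalogue is also sparse. The $3K$ chunks $y_{i,b},\xi_i$ contain a repetition with probability at most $9K^2/N$. So by Markov's inequality we may further require that, for a uniform catalogue entry, they are all distinct with probability at least $0.99$. Fix such a catalogue, and let $F$ be its $1$-cover task.

If $A\cap Z=\emptyset$, then $F=1$. If the sets intersect and the chunks are distinct, the context has $K-1\ge3$ chunks in the chosen topic and one outside it. Sparsity then gives $F=0$.

Suppose a model for $F$ has traffic at most $c_2K$ and error at most $1/3$. Fixing its seed gives a table whose catalogue average of $\mathrm{err}_e$ is at most $1/3+0.01<0.39$, a contradiction. By Appendix B.1, a sequential model computes $F$ with $O(\log K)$ bits. ∎
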